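# Five Gates Suffice to Steer a Small Dry Spot and Identify the Preform in Resin Transfer Moulding

Claude

*Autonomous unpublished manuscript*

## Abstract

In resin transfer moulding, air that is cut off from the vent is usually regarded as a permanent defect. We show that small pockets of trapped air can be removed by gate-pressure control, and we find the number of gates that this requires. We use the two-dimensional Darcy model with compressible trapped air and no capillarity, in a simply connected mould. The dry spots lie away from the walls, at nondegenerate minima of an explicit potential, and the preform is smooth where they travel. We prove that $4N+1$ gates, placed anywhere on the rim, steer $N$ sufficiently small spots along prescribed paths, whatever the permeability contrast and anisotropy. For every layout of $4N$ gates this fails for some preform. For one spot and a compact class of smooth preforms in a smooth mould, a feedback policy that reads only the five gate flow rates removes the spot without knowing the preform. A second policy, using exact data and unbounded time and pressure, determines the whole permeability tensor and porosity up to a change of variables, and exactly in the isotropic case.

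## 1 Introduction

In resin transfer moulding (RTM), a composite part is made by driving resin from a few gates through a fibre preform in a closed mould. The displaced air has to leave through a vent. Race tracking and other variations in permeability can cut some of this air off from the vent, leaving a dry spot. These variations are unknown and differ between parts. A mould designer therefore needs to know how many gates are required to eliminate dry spots, where to put them, and what has to be measured.

Wright et al. [1] recently combined online estimation with gate-pressure control. They proved that the filled region depends only on the cumulative gate pressures, so that no schedule improves on the best constant one. Only 51 of their 100 test scenarios were controllable, and they singled out the number and position of gates and vents as the main limitation. Their analysis ends when resin reaches the vent, and the air that remains is counted as lost.

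The standard model for this remaining air gives each dry spot a uniform pressure obeying the ideal gas law [2]. Park and Tretyakov [3] wrote it as a moving-boundary problem and raised the question of existence and uniqueness. One difficulty is that a spot which moves has a receding front, for which Darcy flow is in general ill-posed. In a homogeneous medium, complex-variable methods give translating bubbles [4] and a theory of contracting bubbles [5]. We borrow from Entov and Etingof [5] the observations that a potential changes only by a constant inside a bubble, and that bubbles contract to its minima.

Control by a few ports has been studied in microfluidics, for point particles in a known, homogeneous cell [6, 7]. Fluid patches can be moved approximately with infinite-dimensional boundary controls [8]. A dry spot differs from a particle because the flow also deforms it. To control the deformation, we count critical points of the pressure in the manner of Alessandrini and Magnanini [9].

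Estimation of permeability in RTM has mostly been Bayesian [1, 10]. Uniqueness theorems for arbitrary fields in related problems use infinitely many boundary inputs. This is so for the planar Calderón problem [11] and for recovery of an obstacle [12]. In the linear problem, finitely many electrodes determine only finitely many parameters [13]. Our argument draws on probing by a movable perturbation [14], locating points by the values of solutions [15], and recovering an operator from its solutions [16].

In this paper, we show that the trapped-air model has a uniquely solvable regime in which small spots travel through a heterogeneous preform. In this regime, five gates in any position steer one spot, and four gates in any position can fail. The moving spot also serves as a probe, through which five flow meters determine the entire preform. We know of no earlier result of either kind for this model.

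Section 2 sets out the model. Section 3 describes the control and estimation results, and Section 4 treats moulds with fewer gates. Section 5 discusses limitations. The formal theorems and their proofs are in Appendices A–C.

## 2 Mathematical Modelling of Trapped Air

### 2.1 Governing equations

Let $D\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. The gates $\Gamma_1,\dots,\Gamma_n$ are disjoint closed arcs of $\partial D$ of positive length, and the arcs between them are walls. The viscosity is one. The permeability $K$ is symmetric, and both $K$ and the porosity $\phi$ are measurable, bounded and uniformly positive. We assume that they are $C^\infty$ on a connected open set $U\subseteq D$. Outside $U$, arbitrary discontinuous race tracking is allowed. Write

$$L=\nabla\cdot K\nabla,\qquad \mathcal E(v,\psi)=\int_D K\nabla v\cdot\nabla\psi,\qquad H_0=\{\psi\in H^1(D):\psi=0\text{ on the gates}\}.$$

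A *spot* is a closed region in $U$ bounded by a smooth Jordan curve. A *motion* consists of disjoint spots $Z_b(t)$, whose boundaries vary continuously in $C^\infty$, and an absolute pressure $p\in L^\infty(0,T;H^1(D))$. With $Z=\bigcup_b Z_b$, they satisfy

$$p=a_j(t)\text{ on }\Gamma_j,\qquad p=P_b(t)\text{ on }Z_b(t),\qquad \frac{d}{dt}\int_{Z(t)}\phi\psi=\mathcal E(p,\psi)\quad(\psi\in H_0).\tag{1}$$

The last equation combines Darcy's law, the wall condition and the kinematic condition at the fronts. Resin may pass through a gate in either direction. A sealed spot obeys

$$P_bV_b=m_b,\qquad V_b=\int_{Z_b}\phi,\tag{2}$$

with $m_b>0$ constant. This is the model of [3] once the main front has gone. We put $V=\sum_bV_b$.

The vent is an open disc $O\subset U$ in the face of the mould, of any size. It passes air but not resin and has a valve. While the valve is open, any spot that meets $O$ has a prescribed pressure in place of (2).

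Testing (1) with a cutoff around one spot and using the maximum principle gives

$$V_b'=\sum_jC_{bj}(P_b-a_j)+\sum_{b'}\tilde C_{bb'}(P_b-P_{b'}),\tag{3}$$

with non-negative, locally bounded coefficients. By (2), the largest spot pressure cannot increase while it exceeds every gate pressure, and similarly for the smallest. Hence an interval containing the gate pressures and the initial spot pressures contains the pressures of sealed spots at all times.

### 2.2 Cumulative pressures and traps

Let $h_j$ be the pressure in the fully saturated mould with value $1$ on $\Gamma_j$ and $0$ on the other gates. Put $h=(h_1,\dots,h_n)$, and note that $\sum_jh_j=1$. Define $G\nu\in H_0$ by $\mathcal E(G\nu,\psi)=\int\psi\,d\nu$, and set

$$w=G\phi,\qquad f_\sigma=\sigma\cdot h-w\quad(\sigma\in\mathbb R^n).$$

A *state* is a collection of spots together with cumulative gate pressures $\sigma$, which evolve by $\sigma'=a$. Its Baiocchi potential is

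$$u=f_\sigma+G(\phi\mathbf 1_Z).\tag{4}$$

By (1), $\partial_tu=p$. We call the state *balanced* if $u$ is a constant $c_b$ on each $Z_b$. When an empty mould is filled as in [1], with no resin lost through the vent, $u$ is the time integral of the pressure. It is then constant on the dry region, so the states produced by filling are balanced.

Balance is preserved by every motion. Indeed, over a short time interval a fixed disc stays inside $Z_b(t)$, and on this disc $u$ changes only by a constant. Since $Lu=0$ inside $Z_b(t)$, unique continuation does the rest.

A *trap* $(\sigma,x)$ consists of $\sigma$ and distinct nondegenerate local minima $x_1,\dots,x_N\in U$ of $f_\sigma$. Adding a multiple of $\mathbf 1=(1,\dots,1)$ to $\sigma$ adds a constant to $f_\sigma$, so for traps we regard $\sigma$ modulo $\mathbf 1$. A radius $r$ is *admissible* if the closed discs $B_b=\overline B(x_b,r)$ are disjoint, lie in $U$, and have $D^2f_\sigma>0$ throughout. Given such a radius, a balanced state *sits in* the trap if

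$$Z_b\subset B_b\quad\text{and}\quad u\ge c_b\text{ on }B_b\qquad\text{for every }b.$$

Corollary 5 shows how these states arise when a larger dry spot is compressed.

### 2.3 Observation model

The controller measures only the total flow rates $q_j=\mathcal E(p,\psi_j)$. Here $\psi_j$ has the same gate values as $h_j$ and vanishes near the spots. We use two identities.

First, suppose that there is one spot and that all gates have the same pressure $A>P_1$. Then $p=A-(A-P_1)G\nu$, where $\nu\ge0$ is the equilibrium measure of $Z$. Since $\mathcal E(G\nu,h_j)=0$, testing with $\psi_j-h_j$ gives

$$\frac{q_j}{\sum_iq_i}=\frac1{\nu(Z)}\int_Zh_j\,d\nu.\tag{5}$$

Thus the shares of the flow give the value of $h$ at a small spot.

Second, let $\Lambda_{ij}=\mathcal E(h_i,h_j)$. The same test applied to (4) gives

$$\int_{t_0}^{t_1}q\,dt=\Big[\Lambda\sigma-\int_Z\phi h\Big]_{t_0}^{t_1}.\tag{6}$$

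## 3 Online Estimation and Control

### 3.1 Gate-pressure control

A small spot in a trap is close to an ellipse at a minimum of $f_\sigma$. To move it, we must move the minimum while keeping the Hessian positive. We therefore prescribe two components of the gradient and two of the Hessian. One further degree of freedom, the common pressure level, compresses the air.

This count suggests four gates per spot and one more. It could fail at points where the effects of the gates become linearly dependent. In a simply connected planar mould there are no such points, which leads to Theorem 1:

*With any $4N+1$ gates, $N$ sufficiently small spots sitting in a trap can be carried along any non-colliding paths in $U$. If the paths end at the vent, the mould is completely filled in finite time.*

### 3.2 The online algorithm

Now take one spot, five gates and an unknown smooth preform. The main danger is that the controller may drive the minimum to a degeneracy or a wall without noticing. We measure the safety of a trap by

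$$\kappa=\min\Big\{\min_jh_j,\ \ \lambda_2\big[\phi^{-1}\nabla h_i\cdot K\nabla h_j\big]_{ij},\ \ \lambda_{\min}\big(\phi^{-1}KD^2f_\sigma\big)\Big\},\tag{7}$$

evaluated at $x$, where $\lambda_2$ is the second largest eigenvalue. Although $\kappa$ involves the unknown coefficients, it can be estimated from flow shares. The following routine tries to move $\sigma$ along a polygonal path $\gamma$ with safety margin $\eta$. The constants $\rho$ and $\delta$ are supplied by Lemma 8.

> **Algorithm 1: a protected run along $\gamma$.** Divide $\gamma$ into steps of length at most $\rho$. At each node:
>
> 1. Visit a $\delta$-net of the $\rho$-ball about the node, including its centre, by moving $\sigma$ out and back along radii. Read the flow shares at each point.
> 2. Choose any preform from the prior class, and any trap of it at this node with $\kappa\ge\eta$, that predicts the readings to within $\delta$. Call its safety $\hat\kappa$.
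> 3. If $\hat\kappa<2\eta$ or the path has ended, retrace $\gamma$ to its start and stop. Otherwise move to the next node.

Theorem 6(a) shows that finitely many runs are enough:

*For a compact class of smooth preforms in a smooth mould, one feedback policy removes a sufficiently small spot sitting in a trap, in bounded time and with bounded pressures.*

### 3.3 Estimation of the preform

As $\sigma$ varies, the flow shares reveal $h$ at the moving minimum. This vector is also the derivative of the minimum value of $f_\sigma$ with respect to $\sigma$, so $w$ is revealed up to a constant. The equations $Lh=0$ and $Lw=-\phi$ then determine the operator. This gives Theorem 6(b):

*In the same setting, the five flow rates from one infinitely long experiment, in which the spot is compressed further and further, determine $K$ and $\phi$ up to a change of variables. Among isotropic preforms they determine both exactly.*

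## 4 Controllability with Fewer Gates

The missing gate cannot be compensated for by placing the others well. Theorem 9 states:

*For every layout of at most $4N$ gates, the steering result fails for some smooth preform. For every layout of four gates, there is a smooth preform in which a circle around the last point to fill cannot be touched by any sufficiently small balanced spot.*

The examples have $K=I$ and variable porosity. On this circle, every choice of $\sigma$ that creates a critical point creates a saddle, and a small spot cannot sit at a saddle.

## 5 Conclusion

For small dry spots in traps in a simply connected planar mould, the number of gates that guarantees steering is exactly $4N+1$. It depends neither on their positions nor on the strength of the race tracking. There is no conflict with the controllability bound of [1], which concerns the period before the air is sealed in.

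The results have several limitations. The admissible spot size and the steering time depend on the preform and the layout, and we have not quantified them. We do not treat spots that split, touch a wall or cross a discontinuity of the preform. The identification theorem gives uniqueness but no stability rate.

Finally, the model omits capillarity and cure. Its receding fronts are well behaved because balance is preserved exactly. Physical effects that disturb the balance could excite viscous fingering, so experiments would be needed to judge how much of the method survives in practice.

## References

1. N. Wright, O. Maclaren, P. Kelly, S. Advani, R. Nicholson. Online gate-driven flow control in resin transfer moulding using a neural-network surrogate. arXiv:2608.29521 (2026).
2. B. Liu, S. Bickerton, S. G. Advani. Modelling and simulation of resin transfer moulding (RTM): gate control, venting and dry spot prediction. *Composites A* 27 (1996).
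3. M. Park, M. V. Tretyakov. Stochastic resin transfer molding process. arXiv:1606.03373.
4. G. I. Taylor, P. G. Saffman. A note on the motion of bubbles in a Hele-Shaw cell and porous medium. *Q. J. Mech. Appl. Math.* 12 (1959).
5. V. Entov, P. Etingof. Bubble contraction in Hele-Shaw cells. *Q. J. Mech. Appl. Math.* 44 (1991); see also arXiv:0805.0020.
6. T. M. Schneider, S. Mandre, M. P. Brenner. Algorithm for a microfluidic assembly line. *Phys. Rev. Lett.* 106 (2011).
7. A. Shenoy, C. V. Rao, C. M. Schroeder. Stokes trap for multiplexed particle manipulation and assembly using fluidics. *PNAS* 113 (2016).
8. O. Glass, T. Horsin. Approximate Lagrangian controllability for the 2-D Euler equation. *J. Math. Pures Appl.* 93 (2010).
9. G. Alessandrini, R. Magnanini. Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions. *SIAM J. Math. Anal.* 25 (1994).
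10. M. Iglesias, M. Park, M. V. Tretyakov. Bayesian inversion in resin transfer molding. arXiv:1707.03575.
11. K. Astala, M. Lassas, L. Päivärinta. Calderón's inverse problem for anisotropic conductivity in the plane. *Comm. PDE* 30 (2005).
12. C. I. Cârstea, M. Lassas, J. Lu, L. Oksanen, Z. Zhao. An inverse free boundary problem. arXiv:2608.21153 (2026).
13. B. Harrach. Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes. *Inverse Problems* 35 (2019).
14. H. Ammari, E. Bonnetier, Y. Capdeboscq, M. Tanter, M. Fink. Electrical impedance tomography by elastic deformation. *SIAM J. Appl. Math.* 68 (2008).
15. M. Lassas, T. Liimatainen, M. Salo. The Poisson embedding approach to the Calderón problem. *Math. Ann.* 377 (2020).
16. G. Bal, G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* 66 (2013).
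17. D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.
18. M. Sakai. Null quadrature domains. *J. Analyse Math.* 40 (1981).
19. L. A. Caffarelli. The regularity of free boundaries in higher dimensions. *Acta Math.* 139 (1977).
20. I. Blank. Sharp results for the regularity and stability of the free boundary in the obstacle problem. *Indiana Univ. Math. J.* 50 (2001).
21. D. Kinderlehrer, L. Nirenberg. Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa* 4 (1977).
22. S. Serfaty, J. Serra. Quantitative stability of the free boundary in the obstacle problem. arXiv:1708.01490.

## Appendix A: Proof of the steering theorem

**Theorem 1 (Steering).** *In the setting of Section 2, let $n=4N+1$. Fix a trap $(\sigma^0,x^0)$ with at most $N$ points, and an admissible radius. Let $x_b:[0,1]\to U$ be Lipschitz paths starting at $x_b^0$, pairwise distinct at each parameter value. There are $V_0,C>0$ with the following property.*

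*Suppose that a state sits in the trap, with total volume $V\le V_0$ and common spot pressure $P$. Then there is a schedule $a:[0,T]\to[P/2,2P]^n$ under which exactly one sealed motion exists, and*

$$Z_b(t)\subset B\big(x_b(t/T),C\sqrt V\big).$$

*If the paths end in $O$, then holding the gates at $P$ and opening the vent at pressure $P/2$ makes all spots vanish in finite time.*

Besides the basic theory of the obstacle problem [17], we use two classical results.

**(E)** Suppose that $v\ge0$ has at most quadratic growth and solves $\Delta v=\mathbf 1_{\{v>0\}}$ in $\mathbb R^2$. If $\{v=0\}$ is compact with positive area, then it is a filled ellipse [18].

**(S)** Suppose that $v_k\ge0$ solve $\nabla\cdot K_k\nabla v_k=\phi_k\mathbf 1_{\{v_k>0\}}$ in a planar open set, with zero sets in a fixed compact subset. Suppose that the coefficients converge in $C^\infty_{\rm loc}$ to positive limits, and that $v_k\to v$ locally uniformly. If $\{v=0\}$ is a smooth Jordan region, then so is $\{v_k=0\}$ for large $k$, and the boundaries converge in $C^\infty$.

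Statement (S) is the stability of regular free boundaries [19, 20], combined with higher regularity [21]; compare [22, Proposition 2.1]. Variable coefficients reduce locally to the Laplacian. In isothermal coordinates $K$ is a scalar $k$, and $\tilde v=\sqrt k\,v$ solves $\Delta\tilde v=\beta\mathbf 1_{\{\tilde v>0\}}$, where $\beta=(\phi+\tilde v\Delta\sqrt k)/\sqrt k$ is Lipschitz and positive near the free boundary.

We also use the following bounds for measurable $A\subset D$:

$$\|G(\phi\mathbf 1_A)\|_{L^1(D)}\le C|A|,\qquad |\nabla G(\phi\mathbf 1_A)|\le C|A|^{1/2}\ \text{ on compact subsets of }U.\tag{8}$$

The first holds because $\int\phi\,G\nu=\int w\,d\nu$ and $w$ is bounded. The second follows from the first and the local bound $C/|x-y|$ for the gradient of the Green function. On compact subsets of $U$ at a fixed distance from $A$, interior estimates make all derivatives $O(|A|)$.

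**Lemma 2 (Independence of the gates).** *Let $x_1,\dots,x_N\in U$ be distinct. If $n\le4N+1$ and the gradient and Hessian of $\ell\cdot h$ vanish at every $x_b$, then $\ell$ is a multiple of $\mathbf 1$. If $n=4N+1$, these gradients and Hessians can be prescribed arbitrarily, subject only to the equation $L(\ell\cdot h)=0$ at each point.*

*Proof.* Suppose that $v=\ell\cdot h$ is not constant. Its stream function $v^*$ is single-valued and is constant on each wall. The map $v+iv^*$ is quasiregular, so it equals $\Theta\circ\chi$, where $\chi$ maps $D$ quasiconformally onto the unit disc and $\Theta$ is holomorphic (see [9]). The map $\chi$ extends to a homeomorphism of the closures.

By boundary continuity for the Dirichlet problem, the unit circle splits into $2n$ open arcs on which $\operatorname{Re}\Theta$ and $\operatorname{Im}\Theta$ are alternately constant. Hence $\Theta$ reflects across these arcs, and

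$$Q(z)=\big(z\Theta'(z)\big)^2$$

is real on them. Extend $Q$ by $Q(1/\bar z)=\overline{Q(z)}$. The integral of $|\Theta'|^2$ equals that of the Jacobian of $v+iv^*$, which is finite. So $Q$ is integrable near the $2n$ endpoints and has at most simple poles there. It is therefore a nonzero rational function with at most $2n$ zeros.

At $x_b$, the leading Taylor term of $v-v(x_b)$ is a $K(x_b)$-harmonic polynomial of degree at least three. Thus $v+iv^*$ has local degree at least three, and $\Theta'$ has at least a double zero at $\chi(x_b)$. Counting the factor $z^2$, the function $Q$ has at least $4N+2$ zeros inside the disc, and as many outside. Hence $n\ge4N+2$, which proves the first claim.

For $n=4N+1$ we have an injective map between spaces of dimension $4N$, which proves the second. ∎

Now fix a compact set $\mathcal C$ of traps with a common admissible radius. Given a trap in $\mathcal C$ and levels $c=(c_b)$, consider the problem

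$$\text{minimise }\mathcal E(g,g)\text{ over }g\in H_0,\quad\text{subject to }u:=f_\sigma+g\ge c_b\text{ on each }B_b.\tag{9}$$

Its unique solution is $g=G\nu\ge0$, where $\nu\ge0$ is supported in the discs. Put $V_b=\nu(B_b)$ and $\varepsilon_b=c_b-f_\sigma(x_b)$. A state sitting in the trap satisfies the variational inequality for (9), so it is the solution, with $\nu=\phi\mathbf 1_Z$. The next lemma is a converse.

**Lemma 3 (Small spots).** *There are $V_*,C>0$, uniform on $\mathcal C$, such that the following holds when $V=\sum_bV_b\le V_*$. For each $b$ with $V_b>0$, we have $0<\varepsilon_b\le C\sqrt V$, and $Z_b=B_b\cap\{u=c_b\}$ is a spot contained in $B(x_b,C\sqrt V)$. Moreover $\nu=\phi\mathbf 1_Z$. The solution $u\in H^1$ and the $V_b$ are locally Lipschitz in $(\sigma,c)$, and the spots vary continuously in $C^\infty$.*

*Proof.* Since $g\ge0$, the constraint is inactive where $f_\sigma>c_b$. As $\nu$ has no atoms, $V_b>0$ forces $\varepsilon_b>0$. Also $g\ge\varepsilon_b/2$ on a disc of area comparable to $\min(\varepsilon_b,1)$, while $\int\phi g=\int w\,d\nu\le CV$. So $\varepsilon_b\le C\sqrt V$, and the contact set lies within $CV^{1/4}$ of $x_b$.

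The contact set is thus interior to $B_b$. Local regularity gives $u\in C^{1,1}$ there and $\nu=\phi\mathbf 1_Z$. It also follows that, for small $V$, the solution is unchanged if we move the discs slightly or choose another admissible radius.

On $B_b$, put $\tilde f=f_\sigma+G(\phi\mathbf 1_{Z\setminus Z_b})$. This is within $O(V)$ of $f_\sigma$ in $C^2$, so it is uniformly convex with a minimum at some $x'=x_b+O(V)$. Set $\lambda=\sqrt{V_b}$ and

$$v(\xi)=\lambda^{-2}\big(u(x'+\lambda\xi)-c_b\big).$$

By (8),

$$\nabla v(\xi)=\lambda^{-1}\nabla\tilde f(x'+\lambda\xi)+O(1).\tag{10}$$

Since $\nabla v=0$ on $\{v=0\}$, this set lies in a fixed disc. That gives the stated location of $Z_b$.

Suppose that $Z_b$ fails to be a spot along a sequence with $V\to0$. By (10), a subsequence of the $v$ converges locally uniformly to an entire solution $v_\infty\ge0$ of an obstacle problem with constant coefficients. It satisfies $|\nabla v_\infty-H\xi|\le C$ for some $H>0$, so it has quadratic growth and a compact zero set. Passing to the limit in the equation shows that the indicators of the zero sets converge weakly. The limiting zero set therefore has pore volume one. By (E), after a linear change of variables, it is an ellipse. This contradicts (S).

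Finally, freeze the discs. Subtracting from $u$ fixed cutoff functions multiplied by the $\sigma_j$ and $c_b$ turns (9) into projection onto a fixed closed cone in $H_0$. Hence $u$ is Lipschitz in $(\sigma,c)$. So is $V_b=\mathcal E(g,\zeta_b)$, where $\zeta_b$ is a cutoff around $B_b$. Continuity of the spots follows from interior estimates and (S). ∎

**Lemma 4 (Existence and uniqueness).** *Let $a:[0,T]\to[P_-,P_+]^n$ be measurable, with $P_->0$. Suppose that $(\sigma(t),x(t))\in\mathcal C$ for a continuous path $x(t)$. Let the initial state sit in $(\sigma(0),x(0))$, with spot pressures in $[P_-,P_+]$ and $\sum_bm_b<P_-V_*$. Then there is exactly one sealed motion on $[0,T]$, and it sits in $(\sigma(t),x(t))$ at each time.*

*Proof.* By Lemma 3, the system

$$c_b'=m_b/V_b(\sigma(t),c)\tag{11}$$

has a unique local solution. Let $u(t)$ and $Z_b(t)$ be given by (9). Then $u$ is Lipschitz in time with values in $H^1$, and we set $p=\partial_tu$. It has gate values $a_j$. Since the spots vary continuously, $p=c_b'$ on $Z_b$. Differentiating (4) gives (1), and (11) is (2).

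By (3), the spot pressures remain in $[P_-,P_+]$. So $V_b\ge m_b/P_+$ and $V\le\sum_bm_b/P_-<V_*$, and the solution continues to time $T$.

Now take any other motion that agrees with this one up to a time $t_0$. It is balanced, by Section 2.2. Denote its potential by $\hat u$ and its levels by $\hat c_b$. The function $\hat u$ is $C^1$ in $U$, so its gradient vanishes on the boundary of each spot. Schauder estimates bound it in $C^3$ up to that boundary from the wet side, uniformly for $t$ near $t_0$. If $\mathbf n$ is the unit normal, the equation $L\hat u=\phi$ gives

$$\partial_{\mathbf n}^2\hat u=\frac{\phi}{\mathbf n\cdot K\mathbf n}>0.$$

Hence $\hat u>\hat c_b$ in an outer collar of fixed width. On the remaining wet part of $B_b$ the same inequality holds for $t$ near $t_0$, by continuity in time. The second motion therefore solves (9). Its levels satisfy (11), so it agrees with the first beyond $t_0$. ∎

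*Proof of Theorem 1.* Let $H_b^0=D^2f_{\sigma^0}(x_b^0)$ and put

$$H_b(s)=\frac{\phi}{\operatorname{tr}(KH_b^0)}\bigg|_{x_b(s)}H_b^0.$$

These matrices are positive definite, and $H_b(0)=H_b^0$ because $Lf_{\sigma^0}=\phi$. At $x_b(s)$ we require

$$\nabla(\sigma\cdot h)=\nabla w,\qquad D^2(\sigma\cdot h)=D^2w+H_b(s).$$

These data are compatible with $L(\sigma\cdot h)=0$, since $Lw=-\phi$. By Lemma 2, with extra points added if there are fewer than $N$, the linear system is surjective for every $s$. A right inverse gives a Lipschitz solution $\tilde\sigma(s)$ with $\tilde\sigma(0)=\sigma^0$.

The pairs $(\tilde\sigma(s),x(s))$ form a compact set of traps. Apply

$$a(t)=P\mathbf 1+T^{-1}\tilde\sigma'(t/T),$$

with $T$ so large that $|a_j-P|\le P/2$. For small $V_0$, Lemma 4 gives the unique motion. Its volume never exceeds $2V$, so Lemma 3 gives the location of the spots.

If the paths end in $O$ and $V_0$ is small, all spots finish inside $O$. During venting, replace (11) by $c_b'=P/2$; the proof of Lemma 4 is otherwise unchanged. The gate data now rise uniformly relative to the levels, so the spots shrink by the comparison principle. Each $\varepsilon_b$ decreases at rate $P/2$. By Lemma 3, the spot has vanished by the time $\varepsilon_b$ reaches zero. We discard each spot as it vanishes and continue with the others. ∎

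**Corollary 5 (Larger spots).** *Let $n=5$. Consider a balanced state with one spot of any size and with $u\ge c$ throughout $D$, as after filling. Suppose that the zero sets of the obstacle problems on $D$ with gate data $\sigma+(s-c)\mathbf 1$, $s\ge0$, remain spots until they shrink to a point $x$, and that $D^2f_\sigma(x)>0$. Then the spot can be removed in finite time with bounded positive gate pressures.*

*Proof.* Let $V(s)$ be the pore volume of the zero set. Hold all gates at a large pressure $P$ and solve $s'=P-m/V(s)$. The Lipschitz argument of Lemma 3 and (S) apply to these nested spots. As in Lemma 4, they form a sealed motion, and its volume tends to $m/P$. The point $x$ minimises $f_\sigma$. So, for $P$ large, the state sits in the trap $(\sigma,x)$ after a finite time, with volume as small as we wish. Apply Theorem 1. ∎

## Appendix B: Proof of the feedback and identification theorem

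**Theorem 6 (Unknown preform).** *Let $n=5$, let $\partial D$ be smooth and let $U=D$. Fix $\sigma^0$. Let $\mathcal P$ be a compact set of triples $(K,\phi,x^0)$, with coefficients in the $C^\infty(\overline D)$ topology, such that $(\sigma^0,x^0)$ is a one-point trap for $(K,\phi)$. Fix a common admissible radius.*

*There is $V_0>0$ such that, for each $P>0$, two feedback policies exist that measure only the gate flow rates. They apply to every member of $\mathcal P$ and every state sitting in its trap with pressure $P$ and volume at most $V_0$.*

*(a) The first removes the spot within a uniformly bounded time, using pressures in $[P/2,2P]$.*

*(b) The second runs for infinite time, with the vent closed and unbounded pressures. If two members give the same flow rates, there is a diffeomorphism $F$ of $D$, bi-Lipschitz on $\overline D$ and mapping each gate onto itself, such that*

$$K_2\circ F=\frac{DF\,K_1\,DF^T}{|\det DF|},\qquad\phi_2\circ F=\frac{\phi_1}{|\det DF|}.\tag{12}$$

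*If both permeabilities are isotropic, then $K_1=K_2$ and $\phi_1=\phi_2$.*

The ambiguity (12) is unavoidable, since it preserves (1), (2) and the flow rates.

For a given preform, let $\mathcal S$ be the set of all one-point traps. By Lemma 2, the map $(\sigma,x)\mapsto(x,D^2f_\sigma(x))$ identifies $\mathcal S$ with

$$\{(x,H):x\in D,\ H>0,\ \operatorname{tr}(K(x)H)=\phi(x)\}.$$

This is a bundle of open discs over $D$, so it is connected and simply connected. By the implicit function theorem, the projection $(\sigma,x)\mapsto\sigma$ is a local diffeomorphism onto an open subset of $\mathbb R^5/\mathbb R\mathbf 1$.

Each trap thus has a local continuation $x(\sigma)$, with *output* $y(\sigma)=h(x(\sigma))$. A path starting at $\sigma^0$ *lifts* if the initial trap continues along all of it. The safety $\kappa$ is positive on $\mathcal S$, by Lemma 2 and the maximum principle.

**Lemma 7 (Local identification).** *Suppose that traps of two preforms have the same $\sigma$ and the same output near $\sigma$. Then $x_2(\cdot)=F(x_1(\cdot))$ for a local diffeomorphism $F$. It satisfies $h^{(2)}\circ F=h^{(1)}$ and carries $\phi_1^{-1}L_1$ to $\phi_2^{-1}L_2$. The two traps have the same safety.*

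*Proof.* By Lemma 2, each $h^{(i)}$ is an immersion. Differentiating $\nabla f_\sigma(x(\sigma))=0$ then shows that each $x_i(\cdot)$ is a submersion. So $F=(h^{(2)})^{-1}\circ h^{(1)}$ is a local diffeomorphism taking $x_1(\cdot)$ to $x_2(\cdot)$.

The minimum value $M_i(\sigma)=\sigma\cdot y(\sigma)-w_i(x_i(\sigma))$ has gradient $y$ in $\mathbb R^5$. Hence $M_1-M_2$ is constant, and so is $w_2\circ F-w_1$.

Compare $\phi_1^{-1}L_1$ with the pull-back of $\phi_2^{-1}L_2$. Both operators annihilate constants and the $h_j^{(1)}$, and both send $w_1$ to $-1$. By Lemma 2, the gradients and Hessians of these functions span the full five-dimensional space at each point. The operators are therefore equal. The three quantities in (7) are coordinate-invariant expressions in the operator, $h$ and the Hessian of $f_\sigma$ at a critical point, so they agree. ∎

Let $\mathcal C_\eta$ be the set of $(K,\phi,\sigma,x)$ for which $(K,\phi)$ occurs in $\mathcal P$ and $(\sigma,x)$ is a trap with $\kappa\ge\eta$.

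**Lemma 8 (Safety test).** *For $\eta>0$, the set $\mathcal C_\eta$ is compact, and there are $\rho>0$ and $0<\delta\le\eta$ with the following properties.*

*(i) Each trap in $\mathcal C_\eta$ continues over the closed $\rho$-ball about $\sigma$, and $\kappa$ changes by at most $\eta/2$ there.*

*(ii) If two elements of $\mathcal C_\eta$ have the same $\sigma$, and their outputs differ by at most $2\delta$ on a $\delta$-net of this ball, then their safeties differ by at most $\eta/2$.*

*Proof.* Take a sequence in $\mathcal C_\eta$ whose coefficients converge and whose points tend to $x\in\overline D$. By regularity for the mixed problem, the functions $h$ converge uniformly on $\overline D$, and smoothly away from the gate endpoints.

The point $x$ is not on a gate, because there some $h_j$ vanishes. It is not on a wall, because there all $K\nabla h_j$ are tangential and $\lambda_2=0$. So $x\in D$. The Hessians are bounded, since they are positive with $\operatorname{tr}(KH)=\phi$. By Lemma 2, $\sigma$ is bounded modulo $\mathbf 1$. This proves compactness, and (i) follows from the implicit function theorem.

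If (ii) failed for arbitrarily small $\delta$, we would obtain two limiting traps with identical outputs and different safeties. This contradicts Lemma 7. ∎

The proofs of Lemmas 3 and 4 are uniform over these compact families of coefficients.

*Proof of Theorem 6.* **Protected runs.** Let $\eta$ be at most the least initial safety in $\mathcal P$. Suppose that the spot pressure lies in $[P/2,2P)$. In Algorithm 1, move $\sigma$ modulo $\mathbf 1$ slowly enough that $|a_j-P|\le P/2$. To take a reading, hold all gates at $2P$ for unit time.

By (2), (3) and Gronwall's inequality, the spot pressure stays in $[P/2,2P)$, so (5) applies. Suppose that $m/P$ is small enough, depending on $\eta$. While the trap stays in $\mathcal C_{\eta/2}$, Lemmas 3 and 4 then show that the motion exists and that each reading is within $\delta$ of the output.

Assume that $\kappa\ge\eta$ at a node. By Lemma 8(i), step 1 stays in $\mathcal C_{\eta/2}$. The true trap is a possible choice in step 2, and Lemma 8(ii) gives $|\hat\kappa-\kappa|\le\eta/2$ for any choice. If the run advances, then $\kappa\ge3\eta/2$, so $\kappa\ge\eta$ at the next node.

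By induction, every run is safe and returns to the initial trap. Moreover, if $\gamma$ lifts with $\kappa\ge3\eta$ throughout, the run reaches its end.

**Part (a).** Let $O'$ be the disc concentric with $O$ and of half its radius. Since $\mathcal S$ is connected, each member of $\mathcal P$ has a polygon whose lift ends with $x\in O'$. The same polygon works for nearby members, with a common positive lower bound on $\kappa$. By compactness, finitely many polygons and a single $\eta$ serve all of $\mathcal P$. Choose $V_0$ so small that these runs are valid and that a spot at a point of $O'$ lies in $O$.

Perform the runs in turn. Whenever one reaches the end of its polygon, hold the gates at $P$ and open the vent at $P/2$ before retracing. Keep it open for the fixed time needed to exhaust the largest $\varepsilon$ allowed by Lemma 3.

A spot that meets $O$ shrinks until it vanishes or ceases to meet $O$. In the second case it is sealed with a smaller $m$ and an admissible pressure, so later runs remain valid. At one of the stops the spot lies inside $O$, and it then vanishes as in Theorem 1.

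**Part (b): the policy.** List all pairs $(\gamma,\eta)$ in which $\gamma$ is a polygon from $\sigma^0$ with rational increments, and $\eta=1/k$ is at most the least initial safety. Perform the corresponding runs in turn.

Before each run, hold all gates at a new level $P'$, at least twice the previous one. Since $\varepsilon'=P_1-P'$ and $0<\varepsilon\le C$, the spot pressure reaches $P'/2$ within a known time. Choose $P'$ so large that the run at level $P'$ is valid and the volume stays below $\eta$.

**Part (b): matching the traps.** Suppose that two members give the same flow rates. The policy then takes the same actions for both. If a rational polygon lifts for one member, its runs reach the end for all small $\eta$. So it also lifts for the other. Letting $\eta\to0$ shows that the terminal outputs agree.

Now let any path $\gamma$ lift for the first member, and suppose that it lifts on $[0,s]$ for the second. Approximating this portion by rational polygons shows that the two outputs agree near $\gamma(s)$. By Lemma 7, the safeties agree. The safety of the second lift is therefore bounded below, and Lemma 8(i) continues it along all of $\gamma$.

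The same holds with the members exchanged. As $\mathcal S_1$ and $\mathcal S_2$ are simply connected, the monodromy theorem gives a diffeomorphism $\mathcal S_1\to\mathcal S_2$ that preserves $\sigma$ and the output. By Lemma 7, the position $x_2$ is locally constant on each fibre $\{x_1=\text{constant}\}$, and conversely. These fibres are connected. We obtain a diffeomorphism $F$ of $D$ that preserves $h$ and carries $\phi_1^{-1}L_1$ to $\phi_2^{-1}L_2$.

**Part (b): the coefficients.** Comparing second-order terms, the right-hand sides of (12) equal the left-hand sides multiplied by a common positive function. Comparing first-order terms, that function is a constant $\alpha$. Hence $\Lambda^{(1)}=\alpha\Lambda^{(2)}$. Applying (6) to short runs with $\eta\to0$ gives $\Lambda^{(1)}=\Lambda^{(2)}\ne0$. So $\alpha=1$.

The map $F$ is an isometry between the metrics $\phi_iK_i^{-1}$, so it extends to a bi-Lipschitz map of $\overline D$. The maximum principle and Hopf's lemma give $\Gamma_j=\{h_j=1\}$, so $F$ preserves each gate. In particular, it preserves orientation and fixes all ten gate endpoints. If both permeabilities are isotropic, $F$ is conformal, and hence it is the identity. ∎

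## Appendix C: Proof that the gate count is sharp

**Theorem 9 (Sharpness).** *Fix the mould and any gate layout, and let $K=I$ and $U=D$.*

*(a) Let $n\le4N$, and let $z_1,\dots,z_N\in D$ be distinct. There are a smooth positive porosity admitting an $N$-point trap, and discs about the $z_b$, such that no balanced state consists of $N$ spots with one in each disc. In particular, the conclusion of Theorem 1 fails.*

*(b) Let $n=4$. There is a smooth positive porosity for which $f_0$ has a unique global minimum at a nondegenerate interior point $x^0$, and the following holds. For some circle $S$ about $x^0$ and some $V_0>0$, no balanced state with a single spot of volume at most $V_0$ has that spot meeting $S$.*

In (b), consider a balanced spot inside $S$ with pressure $P$ and volume at most $V_0/2$. By (3), it stays inside $S$ under every sealed motion with gate pressures at least $P/2$.

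**Lemma 10 (Where small spots can lie).** *Let $K=I$, let $\phi$ be smooth and let $n\le4N+1$. Suppose that the $N$ spots of a sequence of balanced states shrink to distinct points $z_b\in D$. Then $\sigma$ is bounded modulo $\mathbf 1$, and every limit satisfies $\nabla f_\sigma(z_b)=0$ and $D^2f_\sigma(z_b)\ge0$.*

*Proof.* By (4) and (8), $\nabla f_\sigma\to0$ on the spots. Let $\Phi=(2\pi)^{-1}\log|x|$. Inside $Z_b$,

$$D^2f_\sigma=D^2\Phi*(\phi\mathbf 1_{Z_b})+o(1).$$

This convolution has Fourier multiplier $\xi\otimes\xi/|\xi|^2$. By Plancherel's theorem, replacing $\phi$ by $\phi(z_b)$ changes the mean over $Z_b$ by $o(1)$. The resulting mean is positive semidefinite with trace $\phi(z_b)$.

If $\sigma$ were unbounded modulo $\mathbf 1$, normalising it would give a nonconstant limit $\ell\cdot h$ with zero gradient and Hessian at every $z_b$. Lemma 2 excludes this. We can therefore pass to the limit in the gradients and the mean Hessians. ∎

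*Proof of Theorem 9.* **Part (a).** Let $\partial$ be the complex derivative, and put

$$Jv=\big(\partial v(z_b),\partial^2v(z_b)\big)_b\in\mathbb C^{2N}.$$

The real span $W$ of the $Jh_j$ has dimension at most $n-1<4N$. Any nonzero real-linear functional of $JG(\cdot,y)$ is singular as $y$ approaches some $z_b$, so it cannot vanish identically. Hence there is $y\ne z_1,\dots,z_N$ with $JG(\cdot,y)\notin W$.

Choose $N$ further points $y_b$. Let $\beta$ and $\beta_b$ be smooth non-negative radial bumps of unit mass about $y$ and $y_b$, positive at their centres. Take their supports disjoint and away from the $z_b$. Set

$$\phi=\beta+\tau\Big(1+\sum_b\beta_b\Big).$$

By the mean value property, $Jw=JG(\cdot,y)+O(\tau)$, independently of the radii of the bumps. So, for small $\tau$, we have $|Jf_\sigma|\ge d>0$ for all $\sigma$, with $d$ independent of $\tau$.

If the required discs did not exist, Lemma 10 would give a $\sigma$ for which $f_\sigma$ has zero gradient and a non-negative Hessian of trace $\tau$ at each $z_b$. Then $|Jf_\sigma|=O(\tau)$, a contradiction for small $\tau$.

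Fix such a $\tau$ and shrink the supports of the $\beta_b$. After rescaling about $y_b$ and subtracting a constant, $f_0$ converges in $C^2$ to a radial function with a nondegenerate minimum. So $f_0$ has an $N$-point trap. Small states sitting in it are given by Lemma 3: minimise $\tfrac12\mathcal E(G\nu,G\nu)+\int f_0\,d\nu$ over $\nu\ge0$ with prescribed small masses on the discs, and take the Lagrange multipliers as the levels in (9).

**Part (b): an expression that no gate can change.** The Jacobian of $(h_1,h_2)$ does not vanish identically. Otherwise the meromorphic function $\partial h_1/\partial h_2$ would be real, hence constant, which contradicts the gate values. Choose $x^0$ where this Jacobian is nonzero.

For a smooth $v$ near $x^0$, write $\nabla v=\alpha_1\nabla h_1+\alpha_2\nabla h_2$ and define

$$Rv=D^2v-\alpha_1D^2h_1-\alpha_2D^2h_2.$$

Then $Rh_1=Rh_2=0$ and $Rh_4=-Rh_3$. The matrix $Rh_3$ is trace-free, and it is nonzero by Lemma 2. So there is a continuous unit vector field $e$ near $x^0$ with $e\cdot(Rh_3)e=0$. It follows that

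$$I[v]:=e\cdot(Rv)e\qquad\text{satisfies}\qquad I[f_\sigma]=I[f_0]\quad\text{for all }\sigma.$$

Use orthonormal coordinates $\xi$ centred at $x^0$, with $e(x^0)=(1,0)$.

**Part (b): the porosity.** Let $\zeta\ge0$ be smooth, supported in $\{1/2<|\xi|<3/2\}$, and equal to $4-\xi_1^2$ near the unit circle. Put

$$g(\xi)=\xi_2^2+\tfrac\tau2\xi_1^2+\tau s^2\zeta(\xi/s).$$

Fix $\tau>0$ so small that $\Delta g>0$ for every $s$. The function $g$ has a unique, nondegenerate minimum at $0$. On $S=\{|\xi|=s\}$ we have $\partial_1^2g=-\tau$, $\nabla g=O(s)$ and $D^2g=O(1)$. Hence $I[g]<0$ on $S$ for small $s$.

Take a disc $B_r\Subset D$ about $x^0$. Let $g_0=-G(1+\beta)$, where $\beta$ is a unit-mass bump at $x^0$, so concentrated that $g_0(x^0)<\inf_{D\setminus B_{r/2}}g_0$. For small $s$ there is a number $d$ with

$$\sup_{B_{2s}}g_0<d<\inf_{D\setminus B_{r/2}}g_0.$$

Let $f$ be a regularised maximum of $g_0$ and $d+\theta g$ in $B_r$, and let $f=g_0$ outside. Take $\theta>0$ and the regularisation small. Then $f$ is smooth and strictly subharmonic, equals $d+\theta g$ on $B_{2s}$, and has its unique global minimum at $x^0$.

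Set $\phi=\Delta f$, which equals $1$ outside $B_r$. Then $f=f_0$, and $I[f_\sigma]<0$ on $S$ for every $\sigma$. At a critical point on $S$, the Hessian of $f_\sigma$ has a negative direction and positive trace. Every such point is therefore a nondegenerate saddle.

**Part (b): the barrier.** Suppose that balanced spots with $V\to0$ contain points of $S$ converging to $z$. If their diameters tend to zero, Lemma 10 contradicts the preceding paragraph.

Otherwise, along a subsequence, the spots meet every sufficiently small circle about $z$. By (8), $\nabla f_\sigma\to0$ on them near $z$. If $\sigma$ is bounded modulo $\mathbf 1$, then $z$ is a non-isolated critical point of a limiting $f_\sigma$, which is impossible at a nondegenerate saddle. If $\sigma$ is unbounded, normalising it makes $z$ a non-isolated critical point of a nonconstant harmonic function, which is also impossible. ∎
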